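# Verifying Relaxed Control Barrier–Lyapunov Compatibility Is Provably Intractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Control Lyapunov Function (CLF) and a Control Barrier Function (CBF) are relaxed compatible if one Lipschitz feedback satisfies both of their non-strict inequalities on the boundary of the invariant set. We prove that deciding this property for polynomial systems is coNEXP-hard when the numbers of states and inputs may grow. The result holds for a quadratic CLF, a spherical obstacle, dynamics of bounded degree, and inequalities that bounded inputs can satisfy at every state. Hence, with no complexity assumption, no sound method certifies all compatible pairs in time subexponential in the state dimension. For a compact boundary the problem is decidable in exponential space, and the input magnitude that a Lipschitz feedback needs is triply exponential in the worst case. The standard sum-of-squares test is incomplete and can require doubly exponential degree. Finally, we give a way around verification. For smooth data, a strict CBF and a compact boundary, suppose that the CLF takes finitely many values on the states where the two constraints conflict. Then an arbitrarily small uniform change of the CLF produces a relaxed compatible pair.

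## 1 Introduction

Safety and stability are commonly enforced by imposing a CBF inequality and a CLF inequality on the input [2]. If the two can be satisfied strictly at every state, a partition of unity gives a smooth controller, and explicit formulas are available [3]. Compatibility can then be checked state by state, for instance through Farkas' lemma and sum-of-squares (SOS) programming [4].

Strict compatibility is impossible around a bounded obstacle [5,6]. Wang, Margellos and Papachristodoulou [1] therefore introduced *relaxed compatibility*, which asks for a locally Lipschitz feedback with $\dot b\ge0$ and $\dot V\le0$ on the boundary of the invariant set. They base a filter on this condition and propose an SOS program to test it. For non-strict inequalities, however, solvability at each state does not give a continuous solution. The regularity of optimization-based controllers is usually obtained from constraint qualifications [7], and these fail at the states that motivate the relaxation.

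In this paper we ask whether any efficient test can recognize relaxed compatibility, and we show that none can. Our results for polynomial data are as follows.

1. Relaxed compatibility is coNEXP-hard, and certifying it takes exponential time unconditionally (Theorem 1). The existence of a continuous safe feedback for a controlled invariant ball is also coNEXP-hard (Corollary 1).
2. Continuity can raise the required input magnitude from a constant to a triple exponential (Theorem 2). For a compact boundary and Lipschitz feedback this is the worst case, and the problem is decidable (Theorem 3).
3. The SOS test of [1] is incomplete and can need doubly exponential degree (Theorem 4).
4. For a strict CBF with compact boundary, a condition checkable in polynomial space allows the CLF to be modified slightly so that relaxed compatibility holds by construction (Theorem 5).

Table 1 compares the decision problems.

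*Table 1. Decision problems for a polynomial CLF–CBF pair with compact boundary.*

| Question | Complexity | Source |
|---|---|---|
| Are the inequalities solvable at each state? | in PSPACE | Farkas' lemma and [17] |
| Is the pair relaxed compatible? | coNEXP-hard, in EXPSPACE | Theorems 1 and 3 |
| Is the SOS test feasible at some degree? | EXPSPACE-hard | Theorem 4 |
| Is the set of conflict values finite (strict CBF)? | in PSPACE | Section 5 |

The closest lower bounds that we know are the NP-hardness results of Ahmadi, Majumdar and Tedrake [8], which cover invariance of a ball for a polynomial vector field. We know of no earlier unconditional bound for verifying a given CLF–CBF pair.

Continuous solvability of linear equations with polynomial coefficients is studied in [9,10]. Constraints propagate there through repeated limits, known as Glaeser refinements, and many repetitions can be needed [11]. Our main step is to make this propagation carry out a computation. We combine it with Savitch's doubling recursion [12] and the coding of stacks by real numbers [13]. The upper bound rests on the Fefferman–Shvartsman theorem [14], and the degree bound on the ideals of Mayr and Meyer [15].

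Section 2 collects preliminaries. Section 3 proves the lower bounds. Section 4 treats upper bounds and the SOS test. Section 5 presents the redesign of the CLF, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\Sigma[x]$ for the SOS polynomials. Polynomial data have rational coefficients. The *size* of an instance is the length of its list of monomials, with dimensions and exponents written in unary. NEXP is the class of problems solvable in nondeterministic exponential time, and coNEXP is the class of their complements.

### 2.2 Control Barrier & Lyapunov Functions

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad f(0)=0. \tag{1}$$
For a function $h$, write $\dot h=\mathcal L_fh+\mathcal L_gh\,u$. Let $\mathcal B=\{b\ge0\}$ and $\Gamma=\{b=0\}$, with $b(0)>0$.

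**Definition 1.** A positive definite function $V$ is a *CLF* if some locally Lipschitz feedback gives $\dot V\le-\gamma$, with $\gamma$ continuous and positive definite. The function $b$ is a *CBF* if some locally Lipschitz feedback gives $\dot b\ge-\alpha(b)$ on $\mathcal B$, with $\alpha$ of class $\mathcal K$. It is *strict* if $\mathcal L_gb=0$ implies $\mathcal L_fb>0$ on $\Gamma$.

**Definition 2.** A *witness* is a map $u:\Gamma\to\mathbb R^m$ such that
$$\dot b\ge0,\qquad\dot V\le0\qquad\text{on }\Gamma. \tag{2}$$
The pair $(V,b)$ is *pointwise compatible* if it has a witness. It is *relaxed compatible* [1] if it has a locally Lipschitz witness.

The set $\Gamma$ is always compact below. A locally Lipschitz witness is then Lipschitz and extends to $\mathbb R^n$, so Definition 2 agrees with [1].

### 2.3 Sum-of-Squares Programming and Auxiliary Results

The test of [1] searches for polynomials $u,\lambda_1,\lambda_2$ with
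$$\mathcal L_fb+\mathcal L_gb\,u+\lambda_1b\in\Sigma[x],\qquad-\mathcal L_fV-\mathcal L_gV\,u-\lambda_2b\in\Sigma[x]. \tag{3}$$
Any solution $u$ is a polynomial witness. We use three published results.

**Lemma 1** ([14])**.** Let $F$ map a metric space to the nonempty compact convex subsets of $(\mathbb R^m,|\cdot|_\infty)$, and let $R>0$. If every restriction of $F$ to at most $2^m$ points has an $R$-Lipschitz selection, then $F$ has a Lipschitz selection.

**Lemma 2** ([16, Theorem 14.16])**.** Consider a formula with one free real variable and two quantifier blocks of sizes $k_1,k_2$. Let its polynomials have degree at most $d\ge2$ and integer coefficients of at most $\beta$ bits. It is equivalent to a quantifier-free formula whose polynomials have integer coefficients of at most $\beta d^{O(k_1k_2)}$ bits.

**Lemma 3** ([15])**.** Deciding whether a polynomial $c$ lies in the ideal generated by polynomials $a_1,\dots,a_r$ is EXPSPACE-hard. For every $k$ there is an instance of bounded degree, with $O(k)$ variables and generators, in which membership holds but every representation $c=\sum_ia_iv_i$ has $\max_i\deg v_i\ge2^{2^k}$.

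## 3 Hardness of Verification

### 3.1 Problem statement and motivating example

Given polynomials $f,g,V,b$, we wish to decide whether $(V,b)$ is relaxed compatible. The following example shows why states cannot be examined one at a time.

**Example 1.** Take the planar benchmark of [1]:
$$\dot x=x+u,\qquad V=|x|^2,\qquad b=|x-(0,4)|^2-4.$$
At $(0,6)$, condition (2) gives $u_2=-6$ and leaves $u_1$ free. On all of $\Gamma$ it implies $\dot x_2\le0$ and $x_1\dot x_1\ge(4-x_2)\dot x_2$. Thus $x_1\dot x_1\ge0$ near $(0,6)$, and every continuous witness has $u_1(0,6)=0$.

A state therefore inherits constraints from its neighbours. We now arrange $k$ rounds of such inheritance so that they follow $2^k$ steps of a computation.

### 3.2 Encoding Reachability by Continuity

Let $Q=[0,1]^3$. Fix finitely many polynomial maps $h_\iota:\mathbb R^6\to\mathbb R^3$ of degree at most two, and define
$$T_0=\{(y,z)\in Q^2:h_\iota(y,z)=0\text{ for some }\iota\},$$
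$$T_{j+1}=\{(y,z):(y,w),(w,z)\in T_j\text{ for some }w\}.$$
The set $T_j$ is compact and consists of the pairs joined by exactly $2^j$ steps of $T_0$. Put $z^\circ=(1,0,0)$.

**Lemma 4.** Let $k\ge2$, and let $y^\circ\in\{0\}\times[0,1]^2$ be rational. In time polynomial in $k$ and the bit length of $y^\circ$, one can construct a polynomial $E(\xi,v)$ with the following properties. It is affine in $v\in\mathbb R^{2k+1}$ and has degree at most 10 in $\xi\in\mathbb R^d$, where $d=\Theta(k)$. Moreover:

(i) For each $\xi$ with $|\xi|^2\le2$ there is $v$ with $|v|_\infty\le c_0$ and $0\le E(\xi,v)\le c_0$. The constant $c_0$ depends only on the maps $h_\iota$.

(ii) If $(y^\circ,z^\circ)\notin T_k$, then $E(\xi,v(\xi))\ge0$ has a locally Lipschitz solution on $\mathbb R^d$.

(iii) If $(y^\circ,z)\in T_k$, then every continuous solution on the open unit ball satisfies $|z-z^\circ|^4\,|v(\xi)|_\infty\ge1$ at some $\xi$. In particular, there is no such solution if $z=z^\circ$.

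*Proof.* A *block* is a vector $\omega=(\tau,y,w,z,s)\in\mathbb R^{19}$, with $\tau\in\mathbb R$, $y,w,z\in\mathbb R^3$ and $s\in\mathbb R^9$. Set $c=(y,w,z)$ and
$$\omega^L=(y,w),\qquad\omega^R=(w,z),\qquad\omega^O=(y,z),$$
$$\rho(\omega)=|\omega|^4,\qquad N(\omega)=\sum_{i=1}^9\big(c_i(\tau-c_i)-s_i^2\big)^2.$$
Call $\omega$ *valid* if $\omega\ne0$ and $N(\omega)=0$. A valid block has $\tau\ne0$, because $\tau=0$ would force $c=s=0$. It represents the triple $c/\tau\in Q^3$, and every triple is represented by valid blocks of every positive norm. We call $\omega^L/\tau$ and $\omega^R/\tau$ its *halves*, and $\omega^O/\tau$ its *ends*.

For $\sigma\in\{L,R\}$, define
$$\begin{aligned}
S_\iota^\sigma(\omega)&=N(\omega)+|\tau^2h_\iota(\omega^\sigma/\tau)|^2,\\
J^\sigma(\omega,\omega')&=\rho(\omega')N(\omega)+\rho(\omega)N(\omega')+|\tau'\omega^O-\tau\,\omega'^{\,\sigma}|^4,\\
G(\omega)&=N(\omega)+|\omega^O-\tau(y^\circ,z^\circ)|^4.
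\end{aligned}$$
These are nonnegative polynomials, homogeneous of degree four in each block. At nonzero blocks their zeros have the following meaning.

- Some $S_\iota^\sigma$ vanishes exactly when $\omega$ is valid and its $\sigma$-half lies in $T_0$.
- $J^\sigma$ vanishes exactly when both blocks are valid and the ends of $\omega$ equal the $\sigma$-half of $\omega'$.
- $G$ vanishes exactly when $\omega$ is valid with ends $(y^\circ,z^\circ)$.

Take blocks $\omega_1,\dots,\omega_k$ and unknowns $v_0$ and $v_j^\sigma$, for $1\le j\le k$. Write $\rho_j=\rho(\omega_j)$ and $U_j=v_j^L+v_j^R-\rho_j$. Consider, for all $\sigma$, $\iota$ and $1\le j<k$,
$$v_1^\sigma-\rho_1+v_0S_\iota^\sigma(\omega_1)\ge0, \tag{4a}$$
$$\rho_jv_{j+1}^\sigma-\rho_{j+1}U_j+v_0J^\sigma(\omega_j,\omega_{j+1})\ge0, \tag{4b}$$
$$-U_k+v_0G(\omega_k)\ge0. \tag{4c}$$
List the left-hand sides as $E_1,\dots,E_r$, where $r=O(k)$. With new variables $\zeta\in\mathbb R^r$, define
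$$\xi=(\omega_1,\dots,\omega_k,\zeta),\qquad E(\xi,v)=\sum_{i=1}^r\zeta_i^2E_i.$$
Every solution of (4) solves $E\ge0$ for all $\zeta$. Conversely, let $v$ be a continuous solution of $E\ge0$ on the open unit ball. Letting $\zeta$ tend to zero along each coordinate axis shows that its restriction to $\zeta=0$ solves (4). It therefore suffices to study (4).

*Proof of (iii).* Let $v$ be a continuous solution of (4) on the open unit ball. We claim that
$$v_j^\sigma\ge\rho_j \tag{5}$$
at every point where $\omega_1=\dots=\omega_{j-1}=0$ and $\omega_j$ is valid with $\sigma$-half in $T_{j-1}$. The blocks of higher index are arbitrary.

For $j=1$ this is (4a). Assume it for some $j<k$. Consider a point where $\omega_1=\dots=\omega_j=0$ and $\omega_{j+1}$ is valid with $\sigma$-half in $T_j$. By the definition of $T_j$, there is a valid block $\omega$ whose ends equal this half and whose two halves lie in $T_{j-1}$.

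Move the point by setting $\omega_j=t\omega$, with $t>0$ small. At the new point $J^\sigma=0$, and the induction hypothesis gives $U_j\ge\rho_j>0$. Dividing (4b) by $\rho_j$ gives $v_{j+1}^\sigma\ge\rho_{j+1}$. Letting $t\to0$ proves the claim by continuity.

Now let $(y^\circ,z)\in T_k$. Choose a small valid $\omega_k$ with these ends and with both halves in $T_{k-1}$, and set the other blocks to zero. By (5) and (4c),
$$v_0\,\tau^4|z-z^\circ|^4=v_0G(\omega_k)\ge U_k\ge\rho_k\ge\tau^4.$$
This proves (iii).

*Proof of (ii).* We use a standard consequence of compactness.

$(\ast)$ If $F$ and $P\ge0$ are continuous on a compact set, and $F>0$ where $P=0$, then $F+MP>0$ for all large $M$.

Let $A_j^\sigma$ be the compact set of valid unit blocks whose $\sigma$-half lies in $T_{j-1}$. On the unit sphere put $d_j^\sigma=\min\{1,\operatorname{dist}(\cdot,A_j^\sigma)\}$, which is 1 if the set is empty. Define
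$$\varphi_j^\sigma=1+4^{j-k}-M_jd_j^\sigma.$$
We choose the constants $M_j$ in the order $j=k,k-1,\dots,1$.

Since $(y^\circ,z^\circ)\notin T_k$, the sum $d_k^L+d_k^R$ is positive on the unit blocks with $G=0$. For large $M_k$ we therefore have
$$1-\varphi_k^L-\varphi_k^R>0\qquad\text{where }G=0. \tag{6}$$

Suppose that $M_{j+1}$ is fixed. On the compact set of pairs of unit blocks with $J^\sigma(\omega,\omega')=0$, the condition $d_j^L(\omega)+d_j^R(\omega)=0$ implies $\omega'\in A_{j+1}^\sigma$. At such pairs
$$\varphi_{j+1}^\sigma(\omega')=1+4\cdot4^{j-k}>1+2\cdot4^{j-k}.$$
By $(\ast)$ we can choose $M_j$ so that, for both values of $\sigma$,
$$\varphi_{j+1}^\sigma(\omega')-\varphi_j^L(\omega)-\varphi_j^R(\omega)+1>0\qquad\text{where }J^\sigma=0. \tag{7}$$
Finally,
$$\varphi_1^\sigma-1>0\qquad\text{where }S_\iota^\sigma=0. \tag{8}$$

Set $v_j^\sigma=\rho_j\varphi_j^\sigma(\omega_j/|\omega_j|)$, with value zero at $\omega_j=0$. These functions are locally Lipschitz. By (6)–(8) and $(\ast)$, a large constant $v_0$ makes (4) hold on unit blocks. Homogeneity extends this to all nonzero blocks, and continuity extends it to all blocks.

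*Proof of (i).* If $J^L(\omega,\omega')=J^R(\omega,\omega')=0$ for unit blocks, the two halves of $\omega'$ coincide. The three points that it represents are then equal, so $G(\omega')>0$ because $y^\circ\ne z^\circ$. By compactness there is an absolute constant $\mu>0$ such that
$$G(\omega')+J^L(\omega,\omega')+J^R(\omega,\omega')\ge3\mu$$
for all unit blocks and all $y^\circ\in\{0\}\times[0,1]^2$.

At a given point, take $v_0=1/\mu$ and $v_j^\sigma=\rho_j$. Then (4a) and (4b) hold. If (4c) fails, then $G(\omega_k)<\mu\rho_k$. Hence $J^\sigma(\omega_{k-1},\omega_k)\ge\mu\rho_{k-1}\rho_k$ for some $\sigma$; this is trivial if $\omega_{k-1}=0$. Resetting this one $v_k^\sigma$ to zero preserves (4b) and gives $U_k=0$, so (4c) holds.

For $|\xi|^2\le2$, the unknowns and the values $E_i$ are bounded independently of $k$ and $y^\circ$. Since $\sum_i\zeta_i^2\le2$, so is $E$. ∎

### 3.3 Embedding into a CLF–CBF Pair

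Let $E(\xi,v)$ be any polynomial that is affine in $v$. Take the state $x=(\xi,p,q)$, with scalar $p$ and $q$, and let $e$ be the unit vector of the coordinate $q$. With input $u=(u_1,u_2,v)$, consider
$$\dot x=u_1x+\big((q-4)u_2-qE(\xi,v)\big)e,\qquad V=|x|^2,\qquad b=|x-3e|^2-2. \tag{9}$$
This is a system of the form (1), and the obstacle $\{b<0\}$ is a ball.

**Lemma 5.** System (9) has the following properties.

(i) $V$ is a CLF, and $b$ is a CBF with $\mathcal L_gb\ne0$ on $\mathcal B$.

(ii) At a point of $\Gamma$ with $q=4$, every input satisfying (2) has $E(\xi,v)\ge0$.

(iii) There are fixed Lipschitz functions $A_1,A_2$ on $[1,5]$ such that, if $x\in\Gamma$ and $E(\xi,v)\ge0$, then $u=(A_1(q)E,A_2(q)E,v)$ satisfies (2).

*Proof.* Put $\ell=(q-4)u_2-qE$. Then
$$\dot V=2|x|^2u_1+2q\ell,\qquad\dot b=2(|x|^2-3q)u_1+2(q-3)\ell.$$

(i) The feedback $v=0$, $u_2=0$, $u_1=-1-E(\xi,0)^2$ gives $\dot V\le-|x|^2$. The coefficients of $u_1$ and $u_2$ in $\dot b$ vanish together only at $x=3e\notin\mathcal B$. Hence the feedback $-\mathcal L_fb\,\mathcal L_gb^\top/|\mathcal L_gb|^2$ is smooth on $\mathcal B$ and gives $\dot b=0$.

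(ii) On $\Gamma$ we have $|x|^2=6q-7$. At $q=4$, condition (2) reads $10u_1\ge8E$ and $34u_1\le32E$. Thus $\frac45E\le\frac{16}{17}E$, so $E\ge0$.

(iii) For $q<4$, the choice $u_1=0$, $u_2=qE/(q-4)$ gives $\dot x=0$. For $q\ge3$, the choice $u_1=q(q-3)E/(3q-7)$, $u_2=0$ gives
$$\dot b=0,\qquad\dot V=\frac{6qE\,\big((q-3)^2-2\big)}{3q-7}\le0.$$
Take a convex combination of the two choices, with a Lipschitz weight that passes from the first to the second as $q$ goes from $3$ to $7/2$. ∎

The map $\xi\mapsto(\xi,\sqrt{1-|\xi|^2},4)$ sends the open unit ball into $\Gamma$. A continuous witness therefore gives a continuous solution of $E\ge0$ on that ball. Conversely, a locally Lipschitz solution on $\mathbb R^d$ gives a Lipschitz witness.

### 3.4 Lower Bounds

**Theorem 1.** Deciding relaxed compatibility is coNEXP-hard under polynomial-time reductions. This holds for a family of instances with the following properties:

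- $V=|x|^2$ is a CLF, and $b=|x-3e|^2-2$ is a strict CBF;
- $f$ and $g$ have degree at most 11, and $m\le n$;
- there is a witness, possibly discontinuous, bounded in maximum norm by an absolute constant;
- either there is a Lipschitz witness or there is no continuous witness.

Moreover, there is $\kappa>0$ such that no algorithm, even a nondeterministic one, accepts exactly the relaxed compatible members of this family in time $O(2^{\kappa n})$.

*Proof.* Let $\mathsf A$ be the set of triples $(M,w,1^r)$ such that the nondeterministic one-tape Turing machine $M$ accepts $w$ within $2^r$ steps. This language is NEXP-complete. It is accepted in nondeterministic time $2^{O(l)}$ on words of length $l$.

By the usual simulation of a tape by two stacks, $\mathsf A$ is accepted in time $2^{O(l)}$ by a fixed nondeterministic machine with two binary stacks. Each instruction changes the control state and either pushes a specified symbol, pops a specified symbol, or leaves the stacks unchanged. Stacks are padded by infinitely many zeros, and the input is placed on the first stack in a self-delimiting code. The machine clears both stacks before accepting, and then idles.

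Code the control states by distinct rationals in $[0,1]$, with $0$ initial and $1$ accepting. Code a stack $a_1a_2\dots$ by $\sum_i2a_i3^{-i}$. A configuration is then a point of $Q$, the initial one is a rational point $y^\circ$ with $O(l)$ bits, and the accepting one is $z^\circ$.

Pushing $a$ on the stack in coordinate $i$ is the equation $3z_i=y_i+2a$. Popping $a$ is the equation $3y_i=z_i+2a$. If $a$ is not the top symbol, the latter forces $z_i\notin[0,1]$. Each instruction is thus an affine equation $h_\iota(y,z)=0$, and the $T_0$-successors of a coded configuration are exactly its coded successors. For a suitable $k=\Theta(l)$, a word lies in $\mathsf A$ if and only if $(y^\circ,z^\circ)\in T_k$.

Apply Lemma 4 and then Lemma 5. The resulting instance has $n=\Theta(l)$ and $m=2k+3\le n$. It has a Lipschitz witness if the word is not in $\mathsf A$, and no continuous witness otherwise. Lemma 4(i) and Lemma 5(iii) give the bounded witness.

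For the last assertion, suppose that the complement of $\mathsf A$ were accepted in nondeterministic time $O(2^{\kappa_0l})$, with $\kappa_0$ a sufficiently small absolute constant. Some one-tape machine $D$ would then accept $(M,1^r)$ exactly when $M$ does not accept $(M,1^r)$ within $2^r$ steps. For $M=D$ and large $r$, it would itself take at most $2^r$ steps, which is a contradiction. Since the reduction takes polynomial time and $n=\Theta(l)$, the assertion follows. ∎

In particular, consider any sound certificate format that can be checked in polynomial time. Either it misses some relaxed compatible pair, or it needs certificates of length $2^{\Omega(n)}$ on infinitely many instances.

The construction also applies to a single barrier constraint.

**Corollary 1.** Consider polynomial systems of degree at most 11 whose closed unit ball is controlled invariant under bounded measurable inputs. Deciding whether a continuous feedback renders the ball forward invariant is coNEXP-hard. The same holds for Lipschitz feedback.

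*Proof.* With $E$ as in the preceding proof, take $x=(\xi,p)$ and $\dot x=-E(\xi,v)x$. Then $\frac{d}{dt}|x|^2=-2|x|^2E$. Lemma 4(i) and the viability theorem [19] give controlled invariance with $|v|_\infty\le c_0$.

A Lipschitz solution of $E\ge0$ makes $|x|$ nonincreasing. Conversely, a continuous feedback that renders the ball invariant satisfies $E\ge0$ on the sphere. Its restriction to the hemisphere $p>0$ is a continuous solution on the open unit ball. Lemma 4(ii) and (iii) complete the reduction. ∎

**Theorem 2.** For every $k\ge2$ there is a relaxed compatible instance with $n=O(k)$, with coefficients of bounded bit length, and with the first three properties in Theorem 1, in which every continuous witness satisfies
$$\max_\Gamma|u|_\infty\ge2^{2^{2^k}}.$$

*Proof.* Use the single map $h(y,z)=(z_1-1,\;z_2-y_2^2,\;z_3)$ and $y^\circ=(0,\frac12,0)$. The only point reached after $2^k$ steps is $z=(1,\eta,0)$, where $\eta=2^{-2^{2^k}}$. Since $z\ne z^\circ$, Lemma 4(ii) and Lemma 5 give a Lipschitz witness. By Lemma 4(iii), every continuous witness has magnitude at least $\eta^{-4}$ somewhere. ∎

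## 4 Upper Bounds and Sum-of-Squares Verification

We first show that Theorem 2 describes the worst case.

**Theorem 3.** Consider polynomial instances of size $s$ with $\Gamma$ compact.

(i) A relaxed compatible pair has a Lipschitz witness bounded by $2^{2^{2^{\operatorname{poly}(s)}}}$.

(ii) Failure of relaxed compatibility reduces in exponential time to the existential theory of the reals. The problem is therefore in EXPSPACE. For fixed $m$ it is in PSPACE.

*Proof.* Put $N=2^m$. For $R>0$, let $\mathsf P(R)$ be the following statement: for all $x^1,\dots,x^N\in\Gamma$ there are $u^1,\dots,u^N\in[-R,R]^m$ such that $u^i$ satisfies (2) at $x^i$ and
$$|u^i-u^j|_\infty\le R\,|x^i-x^j|\qquad\text{for all }i,j.$$
A Lipschitz witness gives $\mathsf P(R)$ for large $R$. Conversely, by Lemma 1, $\mathsf P(R)$ gives a Lipschitz witness with values in $[-R,R]^m$.

After squaring the displayed inequalities coordinatewise, $\mathsf P(R)$ is a formula with two quantifier blocks, of sizes $nN$ and $mN$. Apply Lemma 2 and Cauchy's bound for roots. The truth value of $\mathsf P(R)$ is constant for
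$$R\ge R_*=2^{2^K},\qquad K=4^m\operatorname{poly}(s).$$
Since $\mathsf P$ is monotone in $R$, relaxed compatibility is equivalent to $\mathsf P(R_*)$. This proves (i).

The number $R_*$ is defined by the equations $r_0=2$ and $r_{i+1}=r_i^2$, for $i<K$. Introduce variables $t_{ij}\ge0$ with $t_{ij}^2=|x^i-x^j|^2$. The conditions on the $u^i$ are then linear inequalities, and Farkas' lemma expresses their infeasibility existentially.

Thus the negation of $\mathsf P(R_*)$ is an existential sentence of length $2^{O(m)}\operatorname{poly}(s)$. Such a sentence is decidable in space polynomial in its length [17]. ∎

**Theorem 4.** The following statements hold for systems of the form (9).

(i) There is a relaxed compatible instance with $n=5$ for which (3) is infeasible at every degree.

(ii) Deciding whether (3) is feasible at some degree is EXPSPACE-hard.

(iii) For every $k$ there is an instance of bounded degree, with $n,m=O(k)$, for which (3) is feasible but every solution has $\deg u\ge2^{2^k}$.

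*Proof.* Given polynomials $c,a_1,\dots,a_r$ in variables $\chi$, take $\xi=(\chi,\zeta)$ with $\zeta$ scalar, and
$$E=\zeta\Big(\sum_ia_i(\chi)v_i-c(\chi)\Big).$$
If $c=\sum_ia_iv_i$ with polynomials $v_i$, then $u=(0,0,v)$ makes the closed-loop field zero. Hence (3) holds with $\lambda_1=\lambda_2=0$.

Conversely, let $u$ solve (3). By Lemma 5(ii), $E\ge0$ on the sphere
$$\{q=4,\ |\chi|^2+\zeta^2+p^2=1\}.$$
Since $\zeta$ changes sign across its equator, $\sum_ia_iv_i=c$ on the equator. Set $q=4$ and $\zeta=0$ in $v_i$, take the even part in $p$, and substitute $p^2=1-|\chi|^2$. This gives polynomials in $\chi$ of no larger degree. They satisfy $\sum_ia_iv_i=c$ on the unit ball, and hence identically.

So (3) is feasible exactly when $c$ lies in the ideal, and Lemma 3 gives (ii) and (iii).

For (i), take the standard example $c=\chi_1^2\chi_2^2$, $a_1=\chi_1^3$, $a_2=\chi_2^3$ from the theory of continuous closure [9]. The polynomial $c$ is not in the ideal. However, the functions $v_i=c\,a_i/(a_1^2+a_2^2)$ solve $E=0$. They are smooth away from the origin and homogeneous of degree one, so they are Lipschitz. Lemma 5(iii) gives a Lipschitz witness. ∎

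## 5 CLF Redesign

The lower bounds concern a fixed pair. We now show that freedom to adjust $V$ can remove the difficulty.

Let $f,g,V,b$ be smooth, let $V$ be a CLF, and let $b$ be a strict CBF with $\Gamma$ compact. Strictness implies that $\Gamma$ is a smooth hypersurface. Define the compact *conflict set*
$$\mathcal C=\{x\in\Gamma:\text{no input gives }\dot b>0\text{ and }\dot V<0\}.$$
Each strict inequality is solvable separately. By Motzkin's transposition theorem, a point of $\Gamma$ lies in $\mathcal C$ exactly when
$$\mathcal L_gV=\lambda\mathcal L_gb,\qquad\mathcal L_fV\ge\lambda\mathcal L_fb\qquad\text{for some }\lambda>0. \tag{10}$$
At such a point $\mathcal L_gb\ne0$, since otherwise $\mathcal L_fV<0<\mathcal L_fb$.

**Theorem 5.** Under these assumptions, suppose that $V(\mathcal C)$ is finite. For every $\varepsilon>0$ there is a smooth CLF $\tilde V$ such that:

(i) $|\tilde V-V|\le\varepsilon$, and $\tilde V=V$ outside the $\varepsilon$-neighbourhood of $\mathcal C$;

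(ii) $(\tilde V,b)$ has a smooth witness;

(iii) a smooth witness still exists after any smooth perturbation of $f$ and $g$ that is uniformly small enough on $\Gamma$.

*Proof.* The idea is to make the CLF constant along $\Gamma$ near the conflicts, while keeping it increasing in a transversal input direction.

Put $\nu=g\,\mathcal L_gb^\top$. By (10), $\mathcal L_\nu b>0$ and $\mathcal L_\nu V>0$ on $\mathcal C$. The finitely many nonempty sets $\mathcal C\cap\{V=c\}$ are compact and disjoint. Give them disjoint bounded open neighbourhoods, inside the $\varepsilon$-neighbourhood of $\mathcal C$, on whose closures both derivatives are positive. We describe the change in one such neighbourhood $O$, with value $c$, and make it in each.

*Step 1: flattening on $\Gamma$.* Choose a smooth $\psi:\Gamma\to[0,2]$, supported in $O$ and equal to 2 near $\mathcal C\cap O$. Choose a smooth $\pi:\mathbb R\to\mathbb R$ with
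$$0\le\pi'\le1,\qquad\pi(t)=0\ \text{ for }t\le-1,\qquad\pi(t)-\pi(-t)=t.$$
For $\delta>0$, define on $\Gamma$
$$W=c+\delta\,\pi\Big(\frac{V-c}{\delta}-\psi\Big)-\delta\,\pi\Big(\frac{c-V}{\delta}-\psi\Big).$$
Then $|W-V|\le2\delta$. Also $W=V$ where $\psi=0$, and $W=c$ near $\mathcal C\cap O$. Along $\Gamma$,
$$dW=\theta_1(dV-\delta\,d\psi)+\theta_2(dV+\delta\,d\psi),\qquad\theta_1,\theta_2\ge0. \tag{11}$$

*Step 2: extension to a CLF.* Let $\phi_t$ be the flow of $\nu$. By transversality, $(x,t)\mapsto\phi_t(x)$ gives coordinates on an open subset of $O$, for $x\in\Gamma$ near $\operatorname{supp}\psi$ and $|t|<t_0$. Here $t_0$ does not depend on $\delta$.

Take a smooth $\beta:\mathbb R\to[0,1]$, compactly supported in $(-t_0,t_0)$, with $\beta(0)=1$. Set
$$\tilde V(\phi_t(x))=V(\phi_t(x))+\beta(t)\,(W-V)(x),$$
and put $\tilde V=V$ elsewhere. The change is supported in a compact set $K\subset O$ that is independent of $\delta$ and meets $\Gamma$ in $\operatorname{supp}\psi$. Also $\tilde V=W$ on $\Gamma\cap O$.

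For small $\delta$, property (i) holds, $\tilde V>0$ on $K$, and
$$\mathcal L_\nu\tilde V=\mathcal L_\nu V+\beta'\,(W-V)>0\qquad\text{on }K.$$
Let $u_V$ be the feedback associated with $V$. Let $\vartheta\ge0$ be smooth, supported in $O$, and equal to 1 on $K$. For large $M$, the feedback $u_V-M\vartheta\,\mathcal L_gb^\top$ makes the derivative of $\tilde V$ at most $-\gamma$. Hence $\tilde V$ is a CLF.

*Step 3: the witness.* The inequalities (2) are convex in $u$. By a partition of unity, it suffices to find a smooth witness near each $x\in\Gamma$.

If $x$ lies outside the supports of all the functions $\psi$, then $x\notin\mathcal C$ and $\tilde V=V$ near $x$. A constant input with $\dot b>0$ and $\dot V<0$ works.

Now let $x\in\operatorname{supp}\psi$. Given a constant input $\bar u$, the corrected feedback
$$\bar u-\frac{\mathcal L_fb+\mathcal L_gb\,\bar u}{|\mathcal L_gb|^2}\,\mathcal L_gb^\top$$
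gives a smooth field $F$ tangent to $\Gamma$ near $x$. It remains to obtain $dW\cdot F\le0$.

If $x\in\mathcal C$, then $W$ is locally constant and any $\bar u$ works. Otherwise, choose $\bar u$ with $\dot b>0$ and $\dot V<0$ at $x$. The correction subtracts a positive multiple of $\nu$, so $dV\cdot F<0$ near $x$. Outside $\operatorname{supp}d\psi$, identity (11) gives the required inequality.

The set $\operatorname{supp}d\psi$ is compact and disjoint from $\mathcal C$. Cover it by finitely many neighbourhoods with such fields $F$, chosen independently of $\delta$. For small $\delta$, each field satisfies $dV\cdot F+\delta\,|d\psi\cdot F|<0$ on its neighbourhood, and (11) applies again. This proves (ii).

Finally, fix $\delta$ and pass to a finite cover of $\Gamma$ by slightly smaller neighbourhoods. The conditions used above are the constancy of $W$ near $\mathcal C$, the condition $\mathcal L_gb\ne0$ on $\operatorname{supp}\psi$, and finitely many strict inequalities on compact sets. All persist under uniformly small changes of $f$ and $g$, with the corrections recomputed for the new system. This proves (iii). ∎

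For polynomial data, (10) shows that $V(\mathcal C)$ is semialgebraic, so it is finite exactly when it contains no interval. This is a sentence of polynomial length with three quantifier blocks, and is decidable in PSPACE [18].

The hypothesis also holds for every polynomial pair, with $b$ strict and $\Gamma$ compact, whose pointwise compatibility survives adding any small constant vector $w$ to $f$. Indeed, at a point satisfying (10), this requires
$$\mathcal L_fV-\lambda\mathcal L_fb+(\nabla V-\lambda\nabla b)\cdot w\le0$$
for all small $w$, so $\nabla V=\lambda\nabla b$. Thus $V(\mathcal C)$ consists of critical values of $V|_\Gamma$. There are finitely many by the semialgebraic Sard theorem [16].

**Example 2.** In Example 1, $\mathcal C=\{(0,6)\}$. In system (9), at points of $\Gamma$ with $q\ne4$, the quantities $u_1$ and $\ell$ can be chosen freely. The linear map $(u_1,\ell)\mapsto(\dot V,\dot b)$ has determinant $12\big((q-3)^2-2\big)$ there. Hence $\mathcal C$ lies in the union of $\{q=4\}$ and the two poles of $\Gamma$. Since $V=6q-7$ on $\Gamma$, the set $V(\mathcal C)$ has at most three elements. Theorem 5 therefore applies to every instance in Theorem 1, including those with no continuous witness for the original $V$.

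## 6 Conclusion

We have shown that relaxed compatibility of a polynomial CLF–CBF pair with compact boundary is decidable but provably intractable. The difficulty comes from the continuity of the feedback, and it remains when bounded inputs satisfy the constraints at every state. These are worst-case results, and the construction uses a growing number of inputs.

For a strict CBF with finitely many conflict values, a small smooth change of the CLF gives relaxed compatibility that persists under perturbations of the dynamics. The modified CLF is in general not polynomial.

Two questions remain open: when the redesign can be done with polynomials, and where the verification problem lies between the bounds of Theorems 1 and 3.

## References

[1] H. Wang, K. Margellos, and A. Papachristodoulou, "Safe and stable filter design using a relaxed compatibility control barrier–Lyapunov condition," arXiv:2407.00414, 2024.

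[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] P. Ong, M. H. Cohen, A. D. Ames, and J. Cortés, "Construction of universal safe stabilizing formulas with weighted centroid methodology," arXiv:2611.29089, 2026.

[4] H. Dai, C. Jiang, H. Zhang, and A. Clark, "Verification and synthesis of compatible control Lyapunov and control barrier functions," *IEEE Conf. Decision and Control*, 2024.

[5] P. Braun and C. M. Kellett, "Comment on 'Stabilization with guaranteed safety using control Lyapunov–barrier function'," *Automatica*, vol. 122, 2020.

[6] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823, 2024.

[7] P. Mestres, A. Allibhoy, and J. Cortés, "Regularity properties of optimization-based controllers," *European J. Control*, vol. 81, 2025.

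[8] A. A. Ahmadi, A. Majumdar, and R. Tedrake, "Complexity of ten decision problems in continuous time dynamical systems," *American Control Conf.*, 2013.

[9] H. Brenner, "Continuous solutions to algebraic forcing equations," arXiv preprint, 2006.

[10] C. Fefferman and J. Kollár, "Continuous solutions of linear equations," in *From Fourier Analysis and Number Theory to Radon Transforms and Geometry*, Springer, 2013.

[11] B. Klartag and N. Zobin, "$C^1$ extensions of functions and stabilization of Glaeser refinements," *Rev. Mat. Iberoam.*, vol. 23, 2007.

[12] W. J. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *J. Comput. System Sci.*, vol. 4, 1970.

[13] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. System Sci.*, vol. 50, 1995.

[14] C. Fefferman and P. Shvartsman, "Sharp finiteness principles for Lipschitz selections," *Geom. Funct. Anal.*, vol. 28, 2018.

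[15] E. W. Mayr and A. R. Meyer, "The complexity of the word problems for commutative semigroups and polynomial ideals," *Adv. Math.*, vol. 46, 1982.

[16] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[17] J. Canny, "Some algebraic and geometric computations in PSPACE," *ACM Symp. Theory of Computing*, 1988.

[18] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Parts I–III," *J. Symbolic Comput.*, vol. 13, 1992.

[19] J.-P. Aubin, *Viability Theory*, Birkhäuser, 1991.
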